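\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{noitemsep, topsep=3pt, leftmargin=22pt}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\demo}{\unskip\nobreak\hfill$\triangle$}
\newcommand{\demoo}{\tag*{$\triangle$}}

\begin{document}

\title{A Short Proof of Novikov's Theorem on POMDPs\\ with Stage Duration and Deterministic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a partially observable Markov decision process (POMDP) with stage duration $h \in (0,1]$, the state follows the base transition law with probability $h$ and otherwise stays in place. For finite POMDPs whose signal is a deterministic function of the state, Novikov proved that the long-run average payoff of any strategy at stage duration $h$ is also the payoff of some strategy at stage duration $1$. We give a short, self-contained proof of this theorem. We draw in advance the decision maker's lotteries and the stages at which the state may move, so that the play along these stages is a play of the base POMDP under a pure strategy. The payoffs are then compared using the variance of a binomial variable. The same argument bounds the difference between the corresponding finite-horizon payoffs.
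\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Note:} Definitions and remarks are closed by the sign $\triangle$.

\section{Introduction}

\textbf{Partially observable Markov decision processes (POMDPs)}, which go back to \citet{Dra62}, describe a decision maker who controls a state that he sees only through signals. His action and the current state together determine his stage payoff and the law of the next state. Here all sets of states, actions and signals are finite, and the signal is a deterministic function of the current state.

\textbf{Stage duration} is a parameter due to \citet{Ney13}. Starting from a base model $G_1$, one obtains a slower model $G_h$ by multiplying the discount rate and all probabilities of changing state by $h \in (0,1]$. The limit $h \to 0$ has been studied for stochastic games under several information structures:
\begin{enumerate}
\item Observed state: \citet{Ney13}, \citet{SorVig16};
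\item Public signals: \citet{Sor18}, \citet{Nov24a,Nov24b};
\item Private signals: \citet{Car16}, \citet{Gen16}.
\end{enumerate}
For POMDPs and a fixed $h$, \citet[Theorem~1]{Nov26} showed that every strategy $\sigma$ in $G_h$ has a counterpart $\widehat\sigma$ in $G_1$ with the same long-run average payoff. He deduced that the asymptotic value $V(h)$ is nondecreasing in $h$, and hence converges as $h \to 0$. His proof, the only earlier one that we know of, rests on five lemmas.

The \textbf{purpose of this article} is to give a simpler proof of that theorem under the same assumptions. There are two steps. Call a stage of $G_h$ \emph{active} if the base transition law is applied at the end of it.
\begin{enumerate}
\item We condition on the set of active stages and on the outcomes of the decision maker's lotteries. The play along the active stages is then a play of $G_1$ under a pure strategy, and averaging gives $\widehat\sigma$ (Lemma~\ref{lem}). This replaces the conditional independence lemma and the induction with Bayes' rule in \citet[Lemmas~5 and~1]{Nov26}.
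\item We stop $G_h$ at a fixed stage $n$, rather than at its $k$-th active stage. In expectation, the active stages carry a fraction $h$ of the payoff, and their number is binomial. This replaces the summation over epochs of random length, the comparison of horizons and the lemma on subsequences in \citet[Lemmas~2--4]{Nov26} by a single estimate.
\end{enumerate}

The ingredients have the following origins:
\begin{enumerate}
\item The theorem, its corollaries, the Bernoulli variables marking the active stages, and the idea of copying the actions taken at those stages are from \citet{Nov26}. He also uses a variance bound, applied to the time of the $k$-th active stage. We use none of his results in our proof.
\item Drawing lotteries in advance, and turning a random pure strategy back into a behavior strategy, are the two constructions in Kuhn's theorem \citep{Kuh53,Aum64}. We verify directly what we need from them.
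\item The first equality in \eqref{eq:sums} below is the elementary discrete-time form of the principle that ``Poisson arrivals see time averages'' \citep{Wol82}; see \citet{ElT24} for Bernoulli arrivals.
\end{enumerate}

\section{POMDPs with stage duration}

Let $G_1 = (\Omega, A, S, f, g, P, p_1)$ be a POMDP. The finite sets $\Omega$, $A$ and $S$ consist of the states, actions and signals. The remaining data are the signal map $f : \Omega \to S$, the payoff $g : \Omega \times A \to \R$, the transition law $P : \Omega \times A \to \Delta(\Omega)$, and the law $p_1$ of the first state. At stage $n \ge 1$, the decision maker sees $f(\omega_n)$ and picks an action $a_n$. He earns $g(\omega_n,a_n)$ without observing it, and $\omega_{n+1}$ is drawn from $P(\cdot \mid \omega_n,a_n)$. We write $M = \max_{\omega,a} |g(\omega,a)|$.

A \emph{history} of length $n$ is an element $(s_1,a_1,\ldots,a_{n-1},s_n)$ of $S \times (A \times S)^{n-1}$. A \emph{(behavior) strategy} $\sigma$ assigns a law $\sigma(\eta) \in \Delta(A)$ to each history $\eta$. The \emph{play} is the sequence $(\omega_n,a_n)_{n \ge 1}$.

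\begin{definition}[\citealp{Ney13,Nov26}]
For $h \in (0,1]$, the \emph{POMDP with stage duration $h$}, denoted $G_h$, is obtained from $G_1$ by replacing $P$ with
\[ P_h(\cdot \mid \omega,a) = h P(\cdot \mid \omega,a) + (1-h)\delta_\omega, \]
where $\delta_\omega$ is the Dirac mass at $\omega$. \demo
\end{definition}

Thus, under a strategy $\sigma$ in $G_h$, the play begins with given states and actions $(w_1,b_1,\ldots,w_k,b_k)$ with probability
\begin{equation}\label{eq:law}
p_1(w_1) \prod_{j=1}^{k-1} P_h(w_{j+1} \mid w_j,b_j) \cdot \prod_{j=1}^{k} \sigma(s_1,b_1,\ldots,s_j)(b_j),
\qquad \text{where } s_j = f(w_j).
\end{equation}
These numbers determine the law of the play. We denote the corresponding expectation by $\E^h_\sigma$.

\begin{definition}
The \emph{$n$-stage payoff} and the \emph{long-run average payoff} of $\sigma$ in $G_h$ are
\[ R_n(\sigma,h) = \E^h_\sigma\Big(\frac1n \sum_{i=1}^n g(\omega_i,a_i)\Big)
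\qquad\text{and}\qquad R(\sigma,h) = \liminf_{n\to\infty} R_n(\sigma,h). \]
The \emph{asymptotic value} of $G_h$ is
\[ V(h) = \lim_{\lambda\to0}\, \sup_\sigma\, \E^h_\sigma\Big(\lambda h \sum_{i=1}^\infty (1-\lambda h)^{i-1} g(\omega_i,a_i)\Big). \demoo \]
\end{definition}

\begin{remark}\label{rem:value}
Finite POMDPs have a uniform value \citep{RSV02}. In particular, the limit defining $V(h)$ exists and equals $\sup_\sigma R(\sigma,h)$. This fact is needed only for Corollary~\ref{cor:value}. \demo
\end{remark}

\section{Main results}

In all statements, $G_1$ is a finite POMDP with deterministic signals, as above. The equality in Theorem~\ref{thm} and both corollaries are due to \citet{Nov26}. The bound \eqref{eq:rate} is a by-product of our proof.

\begin{theorem}\label{thm}
For every $h \in (0,1)$ and every strategy $\sigma$ in $G_h$, some strategy $\widehat\sigma$ in $G_1$ satisfies
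\[ R(\sigma,h) = R(\widehat\sigma,1) \]
and, for all $n \ge 1$,
\begin{equation}\label{eq:rate}
\big| R_n(\sigma,h) - R_{\lceil hn \rceil}(\widehat\sigma,1) \big| \le \frac{3M}{\sqrt{hn}}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:two}
If $0 < h_1 < h_2 \le 1$, then for every strategy $\sigma$ in $G_{h_1}$, some strategy $\widehat\sigma$ in $G_{h_2}$ satisfies $R(\sigma,h_1) = R(\widehat\sigma,h_2)$.
\end{corollary}

\begin{corollary}\label{cor:value}
The value $V(h)$ is nondecreasing in $h \in (0,1]$ and converges as $h \to 0$.
\end{corollary}

\section{Proof of Theorem~1}

\subsection{Construction of the strategy \texorpdfstring{$\widehat\sigma$}{sigma-hat}}\label{sec:construction}

Let $h$ and $\sigma$ be as in the theorem. We begin by drawing part of the randomness in advance.

\begin{definition}
The \emph{seed} $Z$ is the following countable family of independent random variables:
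\begin{enumerate}
\item for each stage $n$, a variable $X_n \in \{0,1\}$ with $\P(X_n = 1) = h$;
\item for each history $\eta$, an action $\alpha(\eta)$ with law $\sigma(\eta)$.
\end{enumerate}
Stage $n$ is \emph{active} if $X_n = 1$. Almost surely there are infinitely many active stages. We list them as $T_1 < T_2 < \cdots$ and put $T_0 = 0$. \demo
\end{definition}

Given the seed, generate a play as follows, using fresh randomness, independent of $Z$, for each draw of a state. Draw $\omega_1$ from $p_1$. At stage $n$, play $a_n = \alpha(\eta_n)$, where $\eta_n$ is the current history. If stage $n$ is active, draw $\omega_{n+1}$ from $P(\cdot \mid \omega_n,a_n)$; otherwise put $\omega_{n+1} = \omega_n$.

Neither $X_n$ nor the values of $\alpha$ on histories of length $n$ are consulted before stage $n$. Hence $a_n$ has law $\sigma(\eta_n)$ given $(\omega_1,a_1,\ldots,\omega_n)$, and
\begin{equation}\label{eq:indep}
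X_n \text{ is independent of } (\omega_1,a_1,\ldots,\omega_n,a_n).
\end{equation}
By \eqref{eq:indep}, the state moves according to $P_h$. So we have generated the play of $G_h$ under $\sigma$. Below, $\P$ and $\E$ refer to this construction.

\begin{definition}\label{def:hat}
For signals $s_1,\ldots,s_k$, form the string of length $T_k$
\[ \underbrace{s_1,\ldots,s_1}_{T_1-T_0},\ \underbrace{s_2,\ldots,s_2}_{T_2-T_1},\ \ldots,\ \underbrace{s_k,\ldots,s_k}_{T_k-T_{k-1}}. \]
Feed these signals one at a time to the pure strategy $\alpha$, appending each action that it picks to the history. Let $\tau(s_1,\ldots,s_k)$ be its last action. The random map $\tau$ is a function of $Z$ alone.

Given also actions $b_1,\ldots,b_k$, consider the decreasing events
\[ C_j = \{\tau(s_1,\ldots,s_i) = b_i \text{ for all } 1 \le i \le j\}, \qquad 0 \le j \le k. \]
As $b_k$ ranges over $A$, the events $C_k$ partition $C_{k-1}$. We may therefore define a strategy by
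\[ \widehat\sigma(s_1,b_1,\ldots,s_k)(b_k) = \P(C_k \mid C_{k-1}), \]
taking the uniform law on $A$ when $\P(C_{k-1}) = 0$. \demo
\end{definition}

\subsection{Proof of Theorem~1 and its corollaries modulo one lemma}\label{sec:payoffs}

\begin{lemma}\label{lem}
The sequence $(\omega_{T_k},a_{T_k})_{k \ge 1}$ has the law of the play of $G_1$ under $\widehat\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix $n \ge 1$. Put $k = \lceil hn \rceil$, $B = X_1 + \cdots + X_n$ and $g_i = g(\omega_i,a_i)$. By \eqref{eq:indep} and by Lemma~\ref{lem}, respectively,
\begin{equation}\label{eq:sums}
hn\, R_n(\sigma,h) = \E \sum_{i=1}^{n} X_i g_i = \E \sum_{j=1}^{B} g_{T_j}
\qquad\text{and}\qquad
k\, R_k(\widehat\sigma,1) = \E \sum_{j=1}^{k} g_{T_j}.
\end{equation}
On every realization, the two sums over $j$ differ by at most $M|B-k|$. Since $B$ is binomial with mean $hn$, we have $\E|B-hn| \le \sqrt{\operatorname{Var} B} \le \sqrt{k}$. Together with $0 \le k-hn < 1$ and $|R_n(\sigma,h)| \le M$, this gives
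\[ k\,\big|R_n(\sigma,h) - R_k(\widehat\sigma,1)\big| \le M(k-hn) + M\,\E|B-k| \le M(2+\sqrt{k}) \le 3M\sqrt{k}. \]
Dividing by $k$ proves \eqref{eq:rate}. As $h<1$, the sequence $(\lceil hn \rceil)_{n \ge 1}$ runs through all positive integers in order, repeating each finitely many times. Taking lower limits, we obtain
\[ R(\sigma,h) = \liminf_{n\to\infty} R_{\lceil hn\rceil}(\widehat\sigma,1) = R(\widehat\sigma,1). \qedhere \]
\end{proof}

The corollaries are deduced as in \citet{Nov26}.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
With $h = h_1/h_2$, we have $P_{h_1}(\cdot\mid\omega,a) = hP_{h_2}(\cdot\mid\omega,a) + (1-h)\delta_\omega$. Apply Theorem~\ref{thm} with $G_{h_2}$ as the base POMDP.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Take the supremum over $\sigma$ in Corollary~\ref{cor:two} and use Remark~\ref{rem:value} to get $V(h_1) \le V(h_2)$. Being monotone and bounded, $V$ has a limit at $0$.
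\end{proof}

\subsection{Proof of Lemma~1}

\begin{proof}[Proof of Lemma~\ref{lem}]
The state, and with it the signal, is constant on each block of stages $T_{j-1} < n \le T_j$. Therefore
\begin{equation}\label{eq:sampled}
\omega_{T_1} = \omega_1, \qquad
\omega_{T_{j+1}} = \omega_{T_j+1}, \qquad
a_{T_j} = \tau\big(f(\omega_{T_1}),\ldots,f(\omega_{T_j})\big).
\end{equation}
Conditioning on $Z$ fixes $\tau$ and all the $T_j$, and does not affect the randomness used to draw the states. So, given $Z$, the state $\omega_{T_1}$ has law $p_1$, each $a_{T_j}$ is prescribed by $\tau$, and each $\omega_{T_{j+1}}$ is a fresh draw from $P(\cdot \mid \omega_{T_j},a_{T_j})$.

Fix states and actions $(w_1,b_1,\ldots,w_k,b_k)$, put $s_j = f(w_j)$, and let $C_j$ be as in Definition~\ref{def:hat}. By the preceding paragraph,
\[ \P\big(\omega_{T_j} = w_j,\ a_{T_j} = b_j \text{ for all } 1 \le j \le k \ \big|\ Z\big)
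= p_1(w_1) \prod_{j=1}^{k-1} P(w_{j+1} \mid w_j,b_j) \cdot \mathbf 1_{C_k}. \]
Taking expectations replaces $\mathbf 1_{C_k}$ by
\[ \P(C_k) = \prod_{j=1}^{k} \widehat\sigma(s_1,b_1,\ldots,s_j)(b_j). \]
Indeed, the product telescopes if $\P(C_k)>0$; otherwise the first $j$ with $\P(C_j)=0$ contributes a zero factor. The resulting expression is \eqref{eq:law} for the strategy $\widehat\sigma$ in $G_1$.
\end{proof}

\section{Concluding remarks}

\subsection{Relation to Novikov's strategy}

\citet[Definition~4]{Nov26} defines his strategy as the conditional law of $a_{T_k}$ given the signals of the first $k$ blocks and the actions $a_{T_1},\ldots,a_{T_{k-1}}$. By Lemma~\ref{lem}, it agrees with ours at every history of positive probability, so our proof covers his construction too.

The verification is shorter with Definition~\ref{def:hat} because the events $C_j$ involve only the seed. We never have to ask what a history reveals about the hidden state. For the same reason, $\widehat\sigma$ is determined by $\sigma$ and $h$, and does not depend on $\Omega$, $f$, $g$, $P$ or $p_1$.

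\subsection{The case of random signals}

The essential use of deterministic signals is the last identity in \eqref{eq:sampled}: a single signal tells the decision maker everything that he would see during a whole block. If signals are redrawn at random at each stage, a long block provides several observations of the same state, which one stage of $G_1$ cannot in general reproduce. The theorem can then fail, as shown by \citet[Example~2]{Nov26}.

\end{document}
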